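# Minimax Limits of Prior Adaptive Semi-supervised Learning with Elliptical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In phenotyping from electronic health records (EHR), the disease status $Y$ is known for $n$ patients, while $p$ features $X$ and a surrogate $S$ are known for $N\gg n$ patients. The PASS estimator of Zhang, Liu, Neykov and Cai starts from the working assumption that $S$ and $X$ are independent given $Y$. Its best guarantee is of order $1/n$, and we determine how far this can be improved.

We consider a logistic model with bounded $s$-sparse coefficients, $s\le\sqrt p$, sub-Gaussian elliptical features, and a bounded surrogate positively associated with $Y$. Violations of the working assumption are measured by conditional mutual information. For a surrogate of fixed strength and $N$ at least a constant multiple of $(s\log p)^2$, we prove matching upper and lower bounds for every size of violation. Under exact independence, the minimax squared error for the feature coefficients is of order
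$$s\log p/N+n^{-2/3}N^{-1/3}.$$
This can be polynomially smaller than the error attainable from either sample alone. For the excess risk, the second term becomes $\min\{1/n,1/(Nb^6)\}$ when the feature coefficients have norm at least $b$. One polynomial-time estimator attains both rates without knowing $b$ or the size of the violation. The lower bounds use binary surrogates.

## 1 Introduction

Research with EHR data requires knowing which patients have the disease under study. Chart review answers this for a few hundred patients at most. Billing codes are available for everyone, but their sensitivity and specificity are unknown. It is therefore important to know how much chart review a large sample of such surrogates can replace.

Zhang, Liu, Neykov and Cai (2020), hereafter ZLNC, proposed the prior adaptive semi-supervised (PASS) estimator for this problem. Suppose that $S$ is independent of $X$ given $Y$ and that the features are elliptical. Regressing $S$ on $X$ then recovers the direction of the coefficient vector $\beta$, and only three scalars are left for the labels. PASS has excess risk $O_p(1/n)$ when this direction is right and $N$ is large. It falls back to the supervised rate $s\log p/n$ when the direction is useless. ZLNC give no lower bounds.

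Work on misclassified outcomes suggests that $1/n$ need not be the limit. With known error rates, Song et al. (2020) attain $s\log p/N$ without labels. With unknown error rates, the nonlinearity of the link still identifies the model (Hausman et al., 1998). This identification has long been regarded as weak (Copas, 1988; Carroll et al., 2006), and the usual remedy is a validation sample (Pepe, 1992; Hong et al., 2019). Asymptotics at a fixed parameter do not show how these two sources of information combine in the worst case.

In this paper, we derive the minimax rates as functions of $n$, $N$, $s$, $p$, the strength of the surrogate, and the conditional mutual information $I(S;X\mid Y)$. We work with bounded sparse coefficients, bounded surrogates and sub-Gaussian elliptical features. The upper bounds need a condition on $N$, which can be dropped for coefficient estimation with Gaussian features.

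The main phenomenon already appears under exact independence. Let $b=\|\beta\|$. The curvature of $E(S\mid X)$ determines $b$ with squared error $1/(Nb^4)$. Estimating the error rates from the labels determines it with squared error $b^2/n$. The two methods struggle at opposite ends of the range of $b$. They meet at $b=(n/N)^{1/6}$, where the error is $n^{-2/3}N^{-1/3}$, and we show that no estimator does better. Among our tools is a uniform comparison between four moments and four Taylor coefficients of a difference of logistic curves, which drives both bounds.

Slow rates near a loss of identification are familiar in one-sample problems (Rotnitzky et al., 2000; Heinrich and Kahn, 2018). Yang and Wu (2026) study them for logistic regression with noisy covariates, among other models. The feature particular to our problem is that the two sample sizes multiply. In symmetric Gaussian mixtures, by contrast, semi-supervised learning cannot improve on the better of the supervised and unsupervised rates (Tifrea et al., 2023). To our knowledge, the rates below are new even in fixed dimension.

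Section 2 describes the model and the estimator. Section 3 states the bounds and works through three cases, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Setup

Let $(Y_i,S_i,X_i)$, $i\le N$, be independent copies of $(Y,S,X)$, where $Y\in\{0,1\}$ and $X\in\mathbb R^p$. We observe all the pairs $(S_i,X_i)$ and the first $n$ labels. Write $\pi(x)=e^x/(1+e^x)$ and $\ell(y,x)=-yx+\log(1+e^x)$, and let $\|\cdot\|$ be the Euclidean norm. The sparsity level satisfies $2\le s\le\sqrt p$, and we set $d=s\log p$.

### 2.2 Model Assumptions

The phenotype model of ZLNC is
$$\Pr(Y=1\mid S,X)=\pi(\zeta+\gamma S+X^\top\beta),\qquad\vartheta=(\zeta,\gamma,\beta).\tag{$\mathcal M_Y$}$$
Put $\mu=E(S\mid Y=0)$ and $\Delta=E(S\mid Y=1)-\mu$. For binary $S$, the gap $\Delta$ equals sensitivity plus specificity minus one.

Fix a constant $B\ge100$. For $0<t\le0.9$ and $\varepsilon\ge0$, let $\mathcal P(t,\varepsilon)$ be the class of laws satisfying the following conditions.

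- **(A1)** $X=\Sigma^{1/2}\xi$, where $\Sigma$ has eigenvalues in $[1/B,B]$, and $\xi$ is spherically symmetric with $E\xi_1^2=1$ and $E\exp(\xi_1^2/B)\le2$.
- **(A2)** $(\mathcal M_Y)$ holds with $\|\vartheta\|\le B$ and $\|\beta\|_0\le s$.
- **(A3)** $S\in[0,1]$, $E\operatorname{Var}(S\mid X)\ge1/B$, and $\Delta\ge t$.
- **(A4)** $I(S;X\mid Y)\le\varepsilon^2$.

**Remark 1.** Condition (A1) makes $E(X\mid u^\top X)$ linear in $u^\top X$, which is condition (C1) of ZLNC. Their working prior is the case $\varepsilon=0$. They also assume a single index model for $S\mid X$. Our upper bounds do not need that model, and all the laws in our lower bounds satisfy it.

**Proposition 1.** *For every law in $\mathcal P(t,\varepsilon)$ there is $a\in[-2B,2B]$ such that*
$$\|E(Y\mid X)-\pi(a+X^\top\beta)\|_{L^2}+\|E(S\mid X)-\mu-\Delta\pi(a+X^\top\beta)\|_{L^2}\le C\varepsilon,$$
*where $C$ depends only on $B$.*

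Along the direction of $\beta$, the unlabeled data therefore show a *curve* of the form $m(z)=\mu+\Delta\pi(a+\rho z)$. Its derivatives are
$$m'(0)=\Delta\rho\,\pi'(a),\qquad m''(0)=q_2\,m'(0),\qquad m'''(0)=q_3\,m'(0),\tag{1}$$
where $q_2=\rho\{1-2\pi(a)\}$ and $q_3=\rho^2\{1-6\pi(a)+6\pi(a)^2\}$. Consequently
$$\rho^2=3q_2^2-2q_3.\tag{2}$$
This is the classical fact that a logistic curve has constant Schwarzian derivative. It recovers the scale $\rho$ from three derivatives, whatever the error rates. The lower bounds will exploit the fact that two derivatives are not enough.

### 2.3 The Recalibrated Estimator

Split the unlabeled observations into three nearly equal parts, with empirical means $\mathbb E_1,\mathbb E_2,\mathbb E_3$. Let $\mathbb E_L$ be the mean over the labeled sample. The constants $L,K_1,K_2$ depend only on $B$ and are chosen sufficiently large, in that order. Scalar parameters range over $[-L,L]$ unless stated otherwise.

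**Step 1 (direction).** Let $(\hat\tau,\hat\alpha)$ minimize
$$\mathbb E_1\ell(S,\tau+X^\top\alpha)+K_1\sqrt{\log p/N}\,\|(\tau,\alpha)\|_1$$
over the Euclidean ball of radius $L$. Set $\hat u=\hat\alpha/\|\hat\alpha\|$, or any unit vector if $\hat\alpha=0$, and put $Z=X^\top\hat u$. Let $\breve\beta$ come from the same fit of $Y$ on $(1,S,X)$ in the labeled sample, with $n$ in place of $N$.

**Step 2 (scale from curvature).** Let $\tilde m$, with parameters $(\tilde\mu,\tilde\Delta,\tilde a,\tilde\rho)$, minimize
$$\big\|\mathbb E_2[(1,Z,Z^2,Z^3)\{S-m(Z)\}]\big\|$$
over curves whose gap lies in $[t,1]$.

**Step 3 (scale from labels).** Let $(\check a,\check\rho)$ minimize $\|\mathbb E_2\{(1,Z)\pi(a'+\rho'Z)\}-\mathbb E_L\{(1,Z)Y\}\|$ over $(a',\rho')$.

**Step 4 (scale from the gap).** Let $\hat\Delta$ be the larger of $t$ and the difference between the means of $S$ in the two labeled classes. Take $\hat\Delta=t$ if a class is empty. Set
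$$\hat g=\mathbb E_2(SZ)/\hat\Delta,\qquad w=|\hat g|/(t\sqrt n),$$
and let $\bar\rho$ minimize $|\mathbb E_2\{Z\pi(\check a+\rho'Z)\}-\hat g|$ over $\rho'$.

**Step 5 (combination).** Project $\tilde\rho$ onto the interval $\bar\rho\pm K_2w$, and project the result onto $\check\rho\pm K_2/\sqrt n$. Call the outcome $\hat\rho$. Let $\hat\beta$ be the projection of $\hat\rho\hat u$ onto the ball of radius $K_2\sqrt{d/n}$ around $\breve\beta$.

**Step 6 (remaining coefficients).** Project $\tilde\kappa=(1,\tilde\mu+\tilde\Delta)\,\mathbb E_2\pi(\tilde a+\tilde\rho Z)$ onto the ball of radius $K_2/\sqrt n$ around $\mathbb E_L\{(1,S)Y\}$, obtaining $\hat\kappa$. Let $(\hat\zeta,\hat\gamma)$ minimize $\|\mathbb E_3\{(1,S)\pi(\zeta'+\gamma'S+X^\top\hat\beta)\}-\hat\kappa\|$.

The projections let an estimate that relies on the prior move only as far as the labels allow. This is the limited translation idea of Efron and Morris (1971).

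### 2.4 Computation Details

Step 1 consists of two convex programs. Every other minimization has at most four bounded variables, and the proofs need it solved only to accuracy $O(N^{-1/2})$. Grid search therefore gives a polynomial-time procedure. It uses $B$, $s$ and $t$, but does not use $\varepsilon$, $\|\beta\|$ or the law of $X$.

## 3 Theoretical Properties

### 3.1 Notations

Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $B$ unless stated otherwise. We read $1/0$ as $\infty$. The excess risk $\mathcal E$ of a predictor is its expected logarithmic loss minus that of $(\mathcal M_Y)$. Define
$$r_0=\frac{1/N+\varepsilon^2}{t^2},\qquad r_1=\frac{d/N+\varepsilon^2}{t^2},$$
and the two rates
$$\Psi=\min\left\{1,\ \frac dn,\ r_1+\min\left(\frac1n,\ \frac{r_0^{1/3}}{(1+nt^2)^{2/3}}\right)\right\},$$
$$\Xi(b)=\min\left\{1,\ \frac dn,\ r_1+\min\left(\frac1n,\ \frac{r_0}{b^6}\right)\right\},\qquad0\le b\le1.$$

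### 3.2 Main results

**Theorem 1 (lower bounds).** *Let $0\le n\le N$. Fix $\Sigma=I$ and any law of $\xi$ allowed by (A1). Consider the laws in $\mathcal P(t,\varepsilon)$ with this design and with a binary surrogate that follows a single index model.*

1. *For every estimator, one of these laws gives $\|\hat\beta-\beta\|^2\ge c\Psi$ with probability at least $1/4$.*
2. *For every predictor and every $b\in[0,1]$, one of these laws has $\|\beta\|\ge b$ and gives $\mathcal E\ge c\,\Xi(b)$ with probability at least $1/4$.*

**Theorem 2 (upper bounds).** *Let $n\ge1$ and $N\ge\max(2n,6)$. Under every law in $\mathcal P(t,\varepsilon)$, the estimator of Section 2.3 satisfies the following with probability at least $0.9$.*

1. *If $d^2\le Nt^2$, or if $X$ is Gaussian, then $\|\hat\beta-\beta\|^2\le C\Psi$.*
2. *If $d^2\le Nt^2$ and $\|\beta\|\ge b$ for some $b\in[0,1]$, then $\mathcal E\le C\,\Xi(b)$.*

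**Remark 2.** For fixed $t$ and $n\ge\log p$, the condition $d^2\le Nt^2$ follows from $N\gg ns^2\log p$. That is the regime in which ZLNC obtain the rate $1/n$.

**Remark 3.** For fixed $t$ and $n\ge1$, the lower bound of order $n^{-2/3}N^{-1/3}$ still holds if the $n$ charts are chosen sequentially after all the unlabeled data have been seen. The proof is at the end of Section S3.

### 3.3 Specific Cases

Throughout this subsection, assume $d\le n\le N/2$ and $d^2\le Nt^2$.

**Case 1 (exact prior).** Let $\varepsilon=0$ and fix $t$. Then
$$\Psi\asymp\frac dN+\frac1{n^{2/3}N^{1/3}},\qquad\Xi(b)\asymp\frac dN+\min\left(\frac1n,\frac1{Nb^6}\right).$$
When $N\gg nd$, the excess risk guarantee of PASS can be improved in order if and only if $b\gg(n/N)^{1/6}$. The coefficients can be estimated with squared error $o(1/n)$ uniformly over all signal strengths.

Theorem 1 also covers each sample on its own. In fixed dimension, the labeled sample alone ($N=n$) has error at least of order $1/n$. The unlabeled sample alone ($n=0$) has error at least of order $N^{-1/3}$. For $N=n^3$, neither sample can beat $1/n$, while together they give $n^{-5/3}$.

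**Case 2 (weak surrogate).** Let $\varepsilon=0$ and $nt^2\ge1$. Then
$$\Psi\asymp\min\left\{\frac dn,\ \frac d{Nt^2}+\frac1n\min\left(1,\frac{(n/N)^{1/3}}{t^2}\right)\right\}.$$
There are two thresholds. The surrogate reduces the cost of dimension once $t\gg(n/N)^{1/2}$. It reduces the cost of the scale only once $t\gg(n/N)^{1/6}$. Between them, the division of work in PASS, with direction from the surrogate and scale from the labels, is rate optimal.

**Case 3 (approximate prior).** Fix $t$ and let $N\ge d/\varepsilon^2$. Then
$$\Psi\asymp\begin{cases}(\varepsilon/n)^{2/3},&\varepsilon^2\le1/n,\\ \varepsilon^2,&1/n\le\varepsilon^2\le d/n,\\ d/n,&\varepsilon^2\ge d/n.\end{cases}$$
Even with unlimited unlabeled data, beating the supervised rate over this class requires $\varepsilon^2\ll d/n$, and beating $1/n$ requires $\varepsilon^2\ll1/n$. In the first range, a violation costs more than its own size $\varepsilon^2$, because it can imitate curvature.

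## 4 Discussion

The rate $1/n$ of PASS cannot be improved for prediction uniformly over weak signals. It can be improved for stronger signals and for the coefficients, and Theorems 1 and 2 give the exact orders. The gain uses the logistic form of $(\mathcal M_Y)$ and near-exact conditional independence, whereas PASS needs only that two directions agree.

Our lower bounds use binary surrogates, such as the presence of a billing code. Some such restriction is necessary. If $S$ takes at least four well-separated values, the linearity of $(\mathcal M_Y)$ in $S$ provides a second curve, and the mixed term disappears.

**Proposition 2.** *Let $N\ge\max(2n,6)$. Consider the laws in $\mathcal P(t,0)$ under which the second moment matrix of $(1,S,S^2,S^3)$ has smallest eigenvalue at least $\lambda_0>0$. An estimator that uses no labels satisfies $\|\hat\beta-\beta\|^2\le Cd/N$ with probability at least $0.9$, where $C$ depends on $B$, $t$ and $\lambda_0$.*

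PASS can also exploit a surrogate that reveals only the support of $\beta$. Conditional mutual information does not capture that structure, and we do not claim that our estimator improves on PASS there. We have not treated non-elliptical features, or the excess risk when $d^2>Nt^2$.

# Supplementary Materials

## S1 Proof of Proposition 1

If $\phi$ takes values in an interval of length $D$, then Pinsker's inequality and (A4) give
$$E\big[E\{\phi(S)\mid Y,X\}-E\{\phi(S)\mid Y\}\big]^2\le D^2\varepsilon^2/2.\tag{S1}$$
Taking $\phi(S)=S$ shows that $E(S\mid X)$ is within $\varepsilon$ of $\mu+\Delta E(Y\mid X)$ in $L^2$. It remains to approximate $E(Y\mid X)$.

Let $A(X)=E(e^{\gamma S}\mid Y=0,X)$, $\bar A=E(e^{\gamma S}\mid Y=0)$ and $a=\zeta+\log\bar A$. Both $\log A(X)$ and $\log\bar A$ lie in $[-B,B]$. Integrating out $S$ in $(\mathcal M_Y)$ gives $E(Y\mid X)=\pi\{\zeta+\log A(X)+X^\top\beta\}$. Since $\pi'\le1-\pi$ and $\log(1-\pi)$ is 1-Lipschitz,
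$$|E(Y\mid X)-\pi(a+X^\top\beta)|\le C\Pr(Y=0\mid X)\,|A(X)-\bar A|.$$
The mean square of the right side is at most $CE[(1-Y)\{A(X)-\bar A\}^2]$. By (S1) with $\phi(S)=e^{\gamma S}$, this is at most $C\varepsilon^2$. ∎

## S2 Auxiliary Lemmas

Write $J(f)=(f(0),f'(0),f''(0),f'''(0))$. The first lemma uses the zero-counting argument for Chebyshev systems (Karlin and Studden, 1966). What matters here is that its constants stay bounded when the slopes vanish or coincide.

**Lemma S1.** *Let the law of $Z$ range over a weakly compact family of uniformly sub-Gaussian laws, each with at least four support points. Let $f=m-\tilde m$ be a difference of two curves with $a,\tilde a,\rho,\tilde\rho\in[-L,L]$. With constants depending only on $L$ and the family,*
$$\|f(Z)\|_{L^2}\lesssim\|J(f)\|\lesssim\|E\{(1,Z,Z^2,Z^3)f(Z)\}\|.$$

*Proof.* Put $H(z)=(1+e^{a+\rho z})(1+e^{\tilde a+\tilde\rho z})$. Then $Hf$ is a linear combination of $1,e^{\rho z},e^{\tilde\rho z},e^{(\rho+\tilde\rho)z}$, so it solves
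$$\partial(\partial-\rho)(\partial-\tilde\rho)(\partial-\rho-\tilde\rho)y=0.$$
We prove the bounds for every $f=y/H$ with $y$ a solution. Such an $f$ is determined linearly by $J(f)$. It is jointly continuous in $(z,J(f),a,\tilde a,\rho,\tilde\rho)$, and $|f(z)|\le C\|J(f)\|e^{C|z|}$. This gives the first inequality.

A nonzero solution has at most three real zeros. This follows by induction on the order of the equation, using Rolle's theorem and $(\partial-\lambda)y=e^{\lambda z}\partial(e^{-\lambda z}y)$. If $f\ne0$, there is therefore a polynomial $q$ of degree at most three such that $qf\ge0$, with equality at no more than three points. Hence $E\{q(Z)f(Z)\}>0$, and the moment vector is nonzero.

By uniform integrability, the moment vector is continuous in $J(f)$, the parameters and the law of $Z$. Its norm thus has a positive minimum on the compact set where $\|J(f)\|=1$. ∎

The lemma applies to $Z=u^\top X$ for all unit vectors $u$, with constants depending only on $B$. Indeed, $Z$ has the law of $\sigma\xi_1$ with $\sigma^2\in[1/B,B]$. The rotation-invariant laws of $(\xi_1,\xi_2)$ allowed by (A1) form a weakly compact set, and under each of them $\xi_1$ has infinite support.

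For two curves as in the lemma, (1) gives
$$m'(0)(q_k-\tilde q_k)=f^{(k)}(0)-\tilde q_kf'(0),\qquad k=2,3.$$
Combining this with (2), and using the symmetry between the two curves, we obtain
$$\max\{|m'(0)|,|\tilde m'(0)|\}\,\big(|q_2-\tilde q_2|+|\rho^2-\tilde\rho^2|\big)\lesssim\|J(m-\tilde m)\|.\tag{S2}$$

Call a random vector $V$ *regular* if, for every unit vector $h$, the variable $h^\top V$ has sub-Gaussian norm at most $C$ and second moment at least $c$. The vectors $(1,u^\top X)$ and $(1,X)$ are regular by (A1). So is $(1,S,X)$, because $E\operatorname{Var}(S\mid X)\ge1/B$.

**Lemma S2.** *If $V$ is regular and $\|v\|,\|v'\|\le C$, then*
$$E\big[(v-v')^\top V\,\{\pi(v^\top V)-\pi(v'^\top V)\}\big]\ge c\|v-v'\|^2.$$

*Proof.* For a unit vector $h$ and any $R>0$,
$$E\{\pi'(v^\top V)(h^\top V)^2\}\ge\pi'(R)\Big\{E(h^\top V)^2-\|h^\top V\|_{L^4}^2\Pr(|v^\top V|>R)^{1/2}\Big\}.$$
The right side is bounded below for a large constant $R$. Integrate along the segment from $v'$ to $v$. ∎

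The next lemma adapts the argument of van de Geer (2008).

**Lemma S3.** *Take $n'$ independent copies of $(R,V)$, where $R\in[0,1]$ and $V$ is regular of dimension at most $p+2$. Suppose that $\|v_0\|\le L$, $\|v_0\|_0\le s+2$ and $\|E[V\{R-\pi(v_0^\top V)\}]\|\le e$. Let $\hat v$ minimize the empirical loss plus $\lambda\|v\|_1$ over $\|v\|\le L$, where $\lambda=K\sqrt{\log p/n'}$. Then $\|\hat v-v_0\|^2\le C(s\lambda^2+e^2)$ with probability at least $1-C/K$.*

*Proof.* Let $r=C_1(s\lambda+e^2/\lambda)$ with $C_1$ large. The loss is 1-Lipschitz. By symmetrization, contraction and Markov's inequality, with probability at least $1-C/K$ the empirical and population loss increments from $v_0$ to $v_0+h$ differ by at most $\lambda r/4$, for all $\|h\|_1\le r$.

Suppose that such a point $v_0+h$ is feasible and has objective no larger than that of $v_0$. By Lemma S2,
$$c\|h\|^2+\lambda\|h\|_1\le\lambda r/4+(2\lambda\sqrt{s+2}+e)\|h\|.$$
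Hence $c\|h\|^2/2+\lambda\|h\|_1\le\lambda r/2$. In particular, no such point has $\|h\|_1=r$. Convexity then forces $\|\hat v-v_0\|_1<r$, and the last inequality applies to $\hat v-v_0$. ∎

## S3 Proof of Theorem 1

For $\theta=(\mu,\Delta,a,\beta)$, define a law $Q_\theta$ with binary $S$ by
$$\Pr(Y=1\mid X)=\pi(a+X^\top\beta),\qquad\Pr(S=1\mid Y,X)=\mu+\Delta Y.$$
It has $I(S;X\mid Y)=0$. By Bayes' formula, it satisfies $(\mathcal M_Y)$ with
$$\zeta=a+\log\frac{1-\mu-\Delta}{1-\mu},\qquad\gamma=\log\frac{(\mu+\Delta)(1-\mu)}{\mu(1-\mu-\Delta)}.$$
We use only parameters with
$$\mu,\ \mu+\Delta\in[0.02,0.98],\quad\Delta\ge1.02t,\quad|a|\le1,\quad\|\beta\|\le2,\quad\|\beta\|_0\le s.\tag{S3}$$
For these, $Q_\theta\in\mathcal P(t,0)$ and $\vartheta$ is a Lipschitz function of $\theta$. Write $m_\theta(X)=\mu+\Delta\pi(a+X^\top\beta)$.

**Lemma S4.** *Let $\theta_0,\dots,\theta_M$ satisfy (S3), where $M\ge1$. Suppose that, for a sufficiently small constant $c_0$ and all $j$,*
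$$\|m_{\theta_j}-m_{\theta_0}\|_{L^2}^2\le c_0\min\Big\{t^2,\ \frac{\log(1+M)}N+\varepsilon^2\Big\},\qquad n\|\vartheta_j-\vartheta_0\|^2\le c_0\log(1+M).$$
*Then there are laws $P_0,\dots,P_M$ as in Theorem 1, with coefficients $\vartheta_0,\dots,\vartheta_M$, among which every test has maximal error probability at least $1/4$.*

*Proof.* The Kullback–Leibler divergence between the $(S,X)$-marginals of $Q_{\theta_j}$ and $Q_{\theta_0}$, in either order, is at most $C\|m_{\theta_j}-m_{\theta_0}\|_{L^2}^2$. The expected divergence between their conditional laws of $Y$ is at most $C\|\vartheta_j-\vartheta_0\|^2$.

If $\varepsilon^2\le\log(1+M)/N$, take $P_j=Q_{\theta_j}$. Otherwise let $P_j$ draw $(S,X)$ from $Q_{\theta_0}$ and $Y\mid S,X$ from $Q_{\theta_j}$. Conditional mutual information is the smallest divergence to a conditionally independent law, so in the second case
$$I_{P_j}(S;X\mid Y)\le\mathrm{KL}(P_j\|Q_{\theta_j})\le Cc_0\varepsilon^2\le\varepsilon^2.$$
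Moreover, $P_j$ is within $\sqrt{c_0}\,t$ of $Q_{\theta_j}$ in total variation, and both classes have probability bounded below. The gap under $P_j$ is therefore at least $t$, and $P_j\in\mathcal P(t,\varepsilon)$.

In both cases $S\mid X$ follows a single index model. The divergence between the laws of the observed data under $P_j$ and $P_0$ is at most $Cc_0\log(1+M)$. The claim follows from the two-point bound if $M=1$ and from its multiple-hypothesis version otherwise (Tsybakov, 2009, Theorem 2.2 and Proposition 2.3). ∎

If the $\beta_j$ are pairwise $r$ apart, the lemma gives the lower bound $r^2/4$ for the coefficients.

If the $\vartheta_j$ are pairwise $r$ apart, it gives the lower bound $cr^2$ for the excess risk. To see this, let $\|\cdot\|_*$ be the $L^2$ norm when $S$ is a fair coin independent of $X$, and let $\pi_j$ be the conditional probability of $Y=1$ under $P_j$. Pinsker's inequality and (S3) give $\mathcal E\ge c\|\hat\pi-\pi_j\|_*^2$ for any predictor $\hat\pi$. Lemma S2 and the Cauchy–Schwarz inequality give $\|\pi_i-\pi_j\|_*\ge cr$.

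In the constructions below, $\Delta_0=1.05t$, $\mu_0=(1-\Delta_0)/2$, and $c_1$ is a sufficiently small constant.

**Changing the direction.** By the sparse Varshamov–Gilbert bound, there are $(s-1)$-sparse unit vectors $\omega_1,\dots,\omega_M$ orthogonal to $e_1$, pairwise at least $1/2$ apart, with $\log M\ge cd$. Keep $(\mu,\Delta,a)=(\mu_0,\Delta_0,0)$, and take
$$\beta_0=e_1,\qquad\beta_j=e_1+h\omega_j,\qquad h^2=c_1\min(1,d/n,r_1).$$
Then $\|m_{\theta_j}-m_{\theta_0}\|_{L^2}\le Cth$ and $\|\vartheta_j-\vartheta_0\|=h$, so Lemma S4 applies. All the $\beta_j$ have norm at least one. For both losses we obtain the lower bound
$$c\min(1,d/n,r_1).\tag{S4}$$

**Changing the scale.** Let $a_0\in\{0,1\}$, $b\in[0,1]$ and $0<h\le\sqrt{c_1}$. Take $\beta_0=be_1$ and $\beta_1=(1+h)be_1$, and define
$$\tanh\frac{a_1}2=\frac{\tanh(a_0/2)}{1+h},\qquad\Delta_1=\frac{\Delta_0\pi'(a_0)}{(1+h)\pi'(a_1)},\qquad\mu_1=\mu_0+\Delta_0\pi(a_0)-\Delta_1\pi(a_1).$$
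Then $|a_1-a_0|\asymp a_0h$ and $|\Delta_1-\Delta_0|+|\mu_1-\mu_0|\le Cth$, so (S3) holds.

By (1), the two curves in the variable $X_1$ share their value and first two derivatives at zero. By (2), their values of $q_3$ differ by $b^2\{(1+h)^2-1\}/2$. Lemma S1 now gives the first of the bounds
$$\|m_{\theta_1}-m_{\theta_0}\|_{L^2}\le Cthb^3,\qquad\|\vartheta_1-\vartheta_0\|\le Ch(a_0+t+b).\tag{S5}$$

*Part 1.* If $r_0(1+nt^2)>1$, then $r_0^{1/3}(1+nt^2)^{-2/3}\le r_0\le r_1$, and (S4) suffices. Otherwise take
$$a_0=0,\qquad b^6=r_0(1+nt^2),\qquad h^2=c_1\min\{(1+nt^2)^{-1},(nb^2)^{-1}\}.$$
Lemma S4 applies by (S5), and
$$\|\beta_1-\beta_0\|^2=h^2b^2=c_1\min\{r_0^{1/3}(1+nt^2)^{-2/3},1/n\}.$$
Together with (S4), this proves part 1.

*Part 2.* Take $a_0=1$, the given $b$, and $h^2=c_1\min(1,1/n,r_0/b^6)$. Lemma S4 again applies. Let $\bar m$ be the common value of the two curves at zero. The law of total probability at $X=0$ gives
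$$\pi(a_j)=\bar m\,\pi(\zeta_j+\gamma_j)+(1-\bar m)\pi(\zeta_j).$$
Hence $\|\vartheta_1-\vartheta_0\|\ge c|a_1-a_0|\ge ch$. Together with (S4), this proves part 2. ∎

**Proof of Remark 3.** Use $Q_{\theta_0}$ and $Q_{\theta_1}$ with $a_0=0$, $b^6=n/N$ and $h^2=c_1/n$. At every $(S,X)$, the two log odds satisfy $|\eta_1-\eta_0|\le Ch(1+|\eta_0|)$. Since $\pi'(x)\le e^{-|x|}$, any one label contributes a divergence of at most
$$Ch^2(1+|\eta_0|)^2e^{-|\eta_0|/2}\le Ch^2.$$
By the chain rule and (S5), the total divergence is at most $C(Nh^2b^6+nh^2)\le Cc_1$ under any selection rule. The squared separation is $h^2b^2=c_1n^{-2/3}N^{-1/3}$. ∎

## S4 Proof of Theorem 2

We condition on the first unlabeled part when using $\mathbb E_2$ or $\mathbb E_L$, and on $\hat\beta$ when using $\mathbb E_3$. The empirical means in Steps 2–6 are then indexed by at most four bounded parameters. The summands are Lipschitz in these parameters, with square-integrable envelopes and Lipschitz constants.

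With probability as close to one as we wish, these means are therefore uniformly within $CN^{-1/2}$ of their expectations, or within $Cn^{-1/2}$ for labeled means (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Since the prevalence is bounded away from zero and one, we also have $|\hat\Delta-\Delta|\le Cn^{-1/2}$. We work on these events and on those of Lemma S3, with constants chosen so that together they have probability at least $0.9$.

**Direction.** Put $T=X^\top\beta$ and $F=\mu+\Delta\pi(a+T)$, with $a$ from Proposition 1. Following Li and Duan (1989), let $(\tau,k)$ minimize $E\ell(F,\tau+kT)$. Take $k=1$ if $\beta=0$.

We first check that the minimizer exists and is bounded. By (A3), both $ES$ and $1-ES$ are at least $1/B$. Also $F\ge(ES)\pi(a+T)$ and $1-F\ge(1-ES)\{1-\pi(a+T)\}$. Hence
$$\ell(F,x)\ge\min(F,1-F)|x|\ge ce^{-|T|}|x|.$$
The Paley–Zygmund inequality and a truncation of $T$ give $E\ell(F,\tau+kT)\ge c\|\tau+kT\|_{L^2}$. The value at zero is $\log2$, so $\|(\tau,k\beta)\|\le L$.

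The score equations state that $F-\pi(\tau+kT)$ is orthogonal to $(1,T)$. Since $E(X\mid T)$ is linear, it is orthogonal to $(1,X)$. Moreover, by Lemma S2,
$$|k|ET^2/4\ge E\{T\pi(\tau+kT)\}=\Delta E\{T\pi(a+T)\}\ge c\Delta ET^2,$$
so $|k|\ge c\Delta$. Proposition 1 and Lemma S3 now give $\|\hat\alpha-k\beta\|^2\lesssim d/N+\varepsilon^2$.

Write $\beta=\rho\hat u+\delta$ with $\delta^\top\Sigma\hat u=0$. Then $|\rho|\le L$. Comparing $\rho\hat u$ with $\hat\alpha/k$ in the $\Sigma$-norm yields
$$\|\delta\|^2\lesssim(d/N+\varepsilon^2)/\Delta^2\le r_1.\tag{S6}$$

Lemma S3 also shows that the ball in Step 5 contains $\beta$. Therefore
$$\|\hat\beta-\beta\|^2\lesssim\min\{1,\ d/n,\ r_1+(\hat\rho-\rho)^2\},\tag{S7}$$
where the first entry uses $|\hat\rho|\le L$. Part 1 follows if $r_1$ exceeds a small constant. Until we turn to part 2, assume that it does not.

**Scale from curvature.** Let $U=X^\top\delta$, so that $T=\rho Z+U$ and $E(U\mid Z)=0$. We find a curve $m_*$ with parameters $(\mu_*,\Delta,a,\rho)$, and a number $\chi\ge t\sqrt{r_0}$, such that
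$$|E[Z^j\{S-m_*(Z)\}]|\lesssim\chi,\qquad j=0,1,2,3.\tag{S8}$$

If $d^2\le Nt^2$, take $\mu_*=\mu$. By Proposition 1, a second-order Taylor expansion in $U$, and (S6), the left side of (S8) is at most
$$C(\varepsilon+\Delta\|\delta\|^2)\le C(\varepsilon+tr_1).$$
In this case $r_1\le(Nt^2)^{-1/2}+r_0\le2\sqrt{r_0}$. So (S8) holds with $\chi=t\sqrt{r_0}$.

Otherwise $X$ is Gaussian, and $U$ is independent of $Z$. The function $D(x)=E\pi(x+U)-\pi(x)$ satisfies $|D'|\le C\|\delta\|^2$. With $\mu_*=\mu+\Delta D(a)$, the bound (S8) holds with $\chi=t\sqrt{r_0}+\Delta|\rho|r_1$.

In either case $m_*$ is feasible in Step 2. The four moments of $\tilde m-m_*$ are therefore $O(\chi)$, and Lemma S1 gives
$$\|J(\tilde m-m_*)\|\lesssim\chi.\tag{S9}$$

If $\tilde\rho\rho\le0$, comparing first derivatives gives $\Delta|\rho|+t|\tilde\rho|\lesssim\chi$. Since $r_1$ is small, this implies $|\rho|+|\tilde\rho|\lesssim\sqrt{r_0}$.

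If $\tilde\rho\rho>0$, put $R=\max(|\rho|,|\tilde\rho|)$. By (S2),
$$R|\tilde\rho-\rho|\le|\tilde\rho^2-\rho^2|\lesssim\frac{\chi}{\max(\Delta|\rho|,t|\tilde\rho|)}\le\frac{\sqrt{r_0}}R+r_1.$$
Here $R\ge|\tilde\rho-\rho|$ and $R\ge|\rho|$. In both sign cases we conclude that
$$(\tilde\rho-\rho)^2\lesssim r_1+\min(r_0^{1/3},r_0/\rho^4).\tag{S10}$$

**Scale from labels and from the gap.** Let $G(a',\rho')=E\{Z\pi(a'+\rho'Z)\}$ and $g=G(a,\rho)$. By Proposition 1 and (S6),
$$|EY-E\pi(a+\rho Z)|+|E(YZ)-g|+|E(SZ)/\Delta-g|\lesssim\sqrt{r_1}.\tag{S11}$$
Lemma S2 applied to Step 3 gives
$$|\check a-a|+|\check\rho-\rho|\lesssim n^{-1/2}+\sqrt{r_1}.\tag{S12}$$

We have $G(a',0)=0$ and $\partial_{\rho'}G\asymp1$, so $|g|\asymp|\rho|$. Since $EZ=0$, we also have $|\partial_{a'}G(a',\rho)|\lesssim|\rho|$. Comparing $\bar\rho$ with $\rho$ in Step 4 then gives
$$|\bar\rho-\rho|\lesssim|\hat g-g|+|\rho|\,|\check a-a|+N^{-1/2}.\tag{S13}$$

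Put $g_*=\mathbb E_2(SZ)/\Delta$. Then $|g_*-g|\lesssim\sqrt{r_1}$, and
$$\hat g-g_*=\hat g\,\frac{\Delta-\hat\Delta}{\Delta}=g_*\,\frac{\Delta-\hat\Delta}{\hat\Delta}.$$
The first identity gives $|\hat g-g|\lesssim w+\sqrt{r_1}$. Hence $|\rho|\lesssim|\hat g|+w+\sqrt{r_1}$, and so $|\rho|n^{-1/2}\lesssim w+\sqrt{r_1}$. By (S12) and (S13),
$$|\bar\rho-\rho|\lesssim w+\sqrt{r_1}.\tag{S14}$$
If $nt^2\ge1$, the second identity gives $|\hat g|\lesssim|\rho|+\sqrt{r_1}$. In that case $w^2\lesssim\rho^2/(nt^2)+r_1$.

**Combination.** The projection $\Pi$ onto an interval $I$ satisfies
$$|\Pi x-\rho|\le\min(|x-\rho|,|I|)+\operatorname{dist}(\rho,I).$$
By (S12) and (S14), both intervals in Step 5 are within $C\sqrt{r_1}$ of $\rho$ when $K_2$ is large. With (S10), this gives
$$(\hat\rho-\rho)^2\lesssim r_1+\min\{1/n,\ r_0^{1/3},\ r_0/\rho^4,\ w^2\}.\tag{S15}$$
If $nt^2<1$, the entry $r_0^{1/3}$ has the required order. If $nt^2\ge1$, use
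$$\min\Big(\frac{r_0}{\rho^4},\frac{\rho^2}{nt^2}\Big)\le\frac{r_0^{1/3}}{(nt^2)^{2/3}}.$$
Substituting into (S7) proves part 1.

**Excess risk.** Let $\kappa=E\{(1,S)Y\}=(1,\mu+\Delta)EY$. The ball in Step 6 contains $\kappa$, so
$$\|\hat\kappa-\kappa\|^2\lesssim\min(1/n,\|\tilde\kappa-\kappa\|^2).$$
Compare $(\hat\zeta,\hat\gamma)$ with $(\zeta,\gamma)$ in Step 6, and apply Lemma S2 to $(\hat\zeta,\hat\gamma,\beta)$ and $\vartheta$. This yields
$$\mathcal E\lesssim\|\hat\vartheta-\vartheta\|^2\lesssim\|\hat\beta-\beta\|^2+\|\hat\kappa-\kappa\|^2+1/N.\tag{S16}$$
If $r_1$ or $r_0/b^6$ exceeds a small constant, then $\Xi(b)\gtrsim\Psi+1/n$, and part 2 follows from part 1.

Otherwise $r_1\le2\sqrt{r_0}$ is at most a small multiple of $b^3$. By (S6), $|\rho|\ge b/2$. This rules out the case $\tilde\rho\rho\le0$, in which $|\rho|\lesssim\sqrt{r_0}$. Put $e=\sqrt{r_0}/|\rho|^3$. By (S2) and (S9) with $\chi=t\sqrt{r_0}$,
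$$|\tilde\rho/\rho-1|+|\tilde q_2-q_2|/|\rho|\lesssim e.$$
Now use, in turn, the identities
$$1-2\pi(a)=q_2/\rho,\qquad\Delta\pi'(a)=m_*'(0)/\rho,\qquad\mu=m_*(0)-\Delta\pi(a),$$
together with their counterparts for $\tilde m$. They give $|\tilde a-a|+|\tilde\Delta-\Delta|+|\tilde\mu-\mu|\lesssim e$. By (S11),
$$\|\tilde\kappa-\kappa\|^2\lesssim r_0/b^6+r_1.$$
Finally, (S7) and (S15) give $\|\hat\beta-\beta\|^2\lesssim\Xi(b)$. Substituting into (S16) proves part 2. ∎

## S5 Proof of Proposition 2

Constants may now depend on $t$ and $\lambda_0$. Compute $\hat u$ as in Step 1, so that (S6) and (S11) hold with $r_1\asymp d/N$.

Conditional independence and $(\mathcal M_Y)$ give $E(Y\mid S)=\pi(a_S+\gamma S)$, where $a_S=\zeta+\log E(e^{X^\top\beta}\mid Y=0)$ is bounded. The law of $S\mid Y=1$ is the exponential tilt by $\gamma$ of the law of $S\mid Y=0$. Every law on $[0,1]$ has variance at most $1/4$, so $\gamma\ge4t$. Conditional independence also gives
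$$E(Z\mid S)=\mu_Z+\Delta_Z\pi(a_S+\gamma S),$$
where $\mu_Z=E(Z\mid Y=0)$ and $\Delta_Z=E(Z\mid Y=1)-\mu_Z$.

Fit this curve as in Step 2 with the roles of $S$ and $Z$ exchanged. Allow slopes in $[4t,L]$ and gaps in $[-L,L]$. The laws of $S$ under consideration form a weakly compact family, and each has at least four support points. By Lemma S1, the error in $J$ is $O(N^{-1/2})$. Then (1) and (S2) give
$$|\Delta_Z|\,(|\tilde\gamma-\gamma|+|\tilde a_S-a_S|)+|\tilde\Delta_Z-\Delta_Z|\lesssim N^{-1/2}.$$

Set $\hat y=\mathbb E_2\pi(\tilde a_S+\tilde\gamma S)$ and $\hat g=\tilde\Delta_Z\hat y(1-\hat y)$. Since $E(YZ)=\Delta_Z(EY)(1-EY)$,
$$|\Delta_Z|\,|\hat y-EY|+|\hat g-E(YZ)|\lesssim N^{-1/2}.$$
Run Step 3 with $(\hat y,\hat g)$ in place of the labeled means, and compute $\bar\rho$ as in Step 4 with this $\hat g$. Lemma S2 and (S11) give $|\check a-a|\lesssim|\hat y-EY|+\sqrt{r_1}$ and $|\rho|\lesssim|\Delta_Z|+\sqrt{r_1}$. By (S13), $|\bar\rho-\rho|\lesssim\sqrt{r_1}$. With (S6), this gives $\|\bar\rho\hat u-\beta\|^2\lesssim d/N$. ∎
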